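# Worst-Case Distortion of Coorbit Filter Banks: the Exponent One Third

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let a finite group $G$ of order $N$ act orthogonally on a finite-dimensional real space $\mathscr V$. A coorbit filter bank sends $x$ to selected entries of the sorted vectors $\downarrow\langle U_gw_i,x\rangle_{g\in G}$. Up to logarithmic factors, we determine the smallest distortion that such banks can guarantee in terms of $N$. For every action, sufficiently many Gaussian windows, each contributing either its largest entry or an entry of random rank, give distortion $N^{1/3}(\log 2N)^{O(1)}$, whatever the dimension. For cyclic shifts of prime order, every choice of windows and entries has distortion at least $cN^{1/3}(\log 2N)^{-5/2}$. The lower bound concerns the bank itself, without linear post-processing. The selection of entries is essential: max filter banks can require distortion $cN$, and full sorted coorbits can require $N^{1/2-o(1)}$.

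## 1 Introduction

When data are known only up to a finite group of symmetries, it is useful to replace each orbit by a vector of invariant features. The features should separate orbits, and they should also approximately preserve distances between orbits. The second requirement is measured by the *distortion*, the ratio of the upper and lower Lipschitz constants.

Two general constructions are the max filter of Cahill, Iverson, Mixon and Packer [9] and the sorting embeddings of [4, 7]. The first keeps the largest of the numbers $\langle U_gw,x\rangle$, and the second keeps all of them in sorted order. Balan and Tsoukanis [5] allowed an arbitrary selection of the sorted entries. They proved that $2\dim\mathscr V$ generic windows separate orbits whichever entries are selected, and in [6] that injectivity implies finite distortion. These theorems treat all entries alike. They leave open which entries should be kept, and how stable the best selection is.

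For general groups, the best published dimension-free estimate for such banks that we know is $O(N^{5/2}\sqrt{\log N})$. It is due to Mixon and Qaddura [16, Theorem 32] and uses max filters; see also [2]. Sharper estimates are available for reflection groups [15, 18] and for point clouds [13]. Weighill [19] related coorbits to the sliced Wasserstein distance.

We show that the optimal worst-case exponent is $1/3$. The upper bound comes from a new inequality between the largest entry and the remaining ones. Let $w$ be Gaussian, and let $\Delta_j$ be the difference of the $j$-th sorted entries of two orbits at distance $\delta$. Then

$$\big(\mathbb E\Delta_1^2\big)^{1/2}\cdot\sum_{j=1}^N\mathbb E\Delta_j^2\ \ge\ \frac{\delta^3}{C(\log 2N)^{C}}.$$

Thus, when the max filter nearly confuses two orbits, the other entries must separate them correspondingly better.

The proof starts from the test-function method of discrepancy theory, as developed by Roth, Beck and Alexander [8, 1]. That method controls counting functions. Passing to sorted entries requires control of the places where many values accumulate, and we obtain it from the smallness of $\Delta_1$. The lower bound uses the Fourier expression for the variance of a lattice point count, which goes back to Kendall [14].

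Section 2 contains two estimates for Gaussian maxima. Section 3 proves the upper bound for all finite groups. Section 4 proves the lower bound, and shows that neither max filters nor full sorted coorbits reach the exponent $1/3$.

### 1.1 Notation

Let $\dim\mathscr V=d$ and $|G|=N\ge2$. We write $U_g$ for the action, $[x]$ for the orbit of $x$, and $\mathrm d([x],[y])=\min_g\|x-U_gy\|$.

**Definition 1.1.** *For $j\in[N]$, let $\Phi_{w,j}(x)$ be the $j$-th largest of the numbers $\langle w,U_gx\rangle$, $g\in G$. Given windows $\mathbf w\in\mathscr V^p$ and $S\subset[N]\times[p]$, the coorbit filter bank is*
$$\Phi_{\mathbf w,S}(x)=\big(\Phi_{w_i,j}(x)\big)_{(j,i)\in S}.$$

The windows have arbitrary lengths and may be repeated, so arbitrary weights on the entries are included. For an invariant map $\Phi$, let $\mathrm{Lip}_-(\Phi)$ and $\mathrm{Lip}_+(\Phi)$ be the infimum and supremum of $\|\Phi(x)-\Phi(y)\|/\mathrm d([x],[y])$ over distinct orbits. The distortion is $\kappa(\Phi)=\mathrm{Lip}_+/\mathrm{Lip}_-$, with $\kappa=\infty$ if $\mathrm{Lip}_-=0$.

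A bank is continuous and piecewise linear, and the rows of each linear piece have the form $U_gw_i$. Its upper Lipschitz constant is the largest operator norm of a piece attained on an open set (compare [6, Lemma 2.1] and [16, Theorem 14]). Comparison with the Frobenius norm gives

$$\mathrm{Lip}_+(\Phi_{\mathbf w,S})^2\ge\frac1d\sum_{(j,i)\in S}\|w_i\|^2.\tag{1}$$

Put $L=\log(2N)$. The letters $c,C$ denote positive absolute constants. We write $A\lesssim B$ for $A\le CB$, and $A\lessapprox B$ for $A\le CL^CB$. Gaussian vectors and matrices are standard.

### 1.2 Results from probability

We use two elementary facts. If $\|z_i\|\le R$ and $w$ is Gaussian, then $\mathbb E\max_{i\le M}\langle w,z_i\rangle\le R\sqrt{2\log M}$. Also, $n\ge k$ linear forms on $\mathbb R^k$ have at most $(Cn/k)^k$ sign patterns. The next three results are quoted without proof.

**Theorem 1.2** ([12, Theorem II.13]). *For $m\ge k$, all singular values of an $m\times k$ Gaussian matrix lie within $\sqrt k+s$ of $\sqrt m$, with probability at least $1-2e^{-s^2/2}$.*

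**Theorem 1.3** (Vapnik–Chervonenkis; see [3]). *Let $P_p$ be the empirical measure of $p$ independent samples from $P$. Suppose that a class of events has at most $\Pi$ traces on any $2p$ points. With probability at least $1-4\Pi e^{-p\eta^2/4}$, every event $E$ in the class satisfies $P(E)-P_p(E)\le\eta\sqrt{P(E)}$, and hence $P(E)\le2P_p(E)+\eta^2$.*

**Theorem 1.4** ([17], one-dimensional case). *Let $\nu,\nu'$ be probability measures on a compact interval, with distribution functions $F_\nu,F_{\nu'}$. If $\nu$ has an almost everywhere positive density $\rho$, their quadratic Wasserstein distance satisfies $W_2(\nu,\nu')^2\le4\int(F_\nu-F_{\nu'})^2/\rho$.*

## 2 Near ties of Gaussian maxima

In this section $w$ is Gaussian. The first lemma is an anti-concentration estimate of a familiar kind (compare [11]).

**Lemma 2.1.** *Let $\ell_i(w)=\langle w,z_i\rangle+c_i$ for $i\in[M]$, where $\|z_i\|\le R$ and $c_i\in\mathbb R$, and let $h=\max_i\ell_i$. For $t,s>0$,*
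$$\mathbb P\big(\exists i,k:\ \|z_i-z_k\|\ge s,\ \ \ell_i(w),\ell_k(w)\ge h(w)-t\big)\lesssim\frac{tR\sqrt{\log M}}{s^2}.$$

*Proof.* Let $u$ be an independent Gaussian vector, and put $\varepsilon=2\sqrt{2\pi}\,t/s$. By convexity, $\mathbb E_uh(w+\varepsilon u)-h(w)\ge0$ for all $w$. On the event in question this difference is at least
$$-t+\varepsilon\,\mathbb E\max(\langle u,z_i\rangle,\langle u,z_k\rangle)\ge-t+\varepsilon s/\sqrt{2\pi}=t.$$
Since $w+\varepsilon u$ has the law of $\sqrt{1+\varepsilon^2}\,w$, the expectation of the difference is at most
$$(\sqrt{1+\varepsilon^2}-1)\,\mathbb E\max_i\langle w,z_i\rangle\le\tfrac12\varepsilon^2R\sqrt{2\log M}.$$
Apply Markov's inequality. □

If the maximum is also required to be small, the radius $R$ can be replaced by the size of the maximum.

**Lemma 2.2.** *Let $Z\subset\mathscr V$ have $M\ge2$ points, and let $R,s>0$ and $0<t\le\tau$. Let $\mathscr F$ be the event that $\max_{z\in Z}\langle w,z\rangle\in[0,\tau]$, and that there are $b,b'\in Z$ whose values are within $t$ of this maximum and which satisfy*
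$$R\le\|b\|\le2R,\qquad\|b'-b\|\le R/50,\qquad\operatorname{dist}(b',\mathbb Rb)\ge s.$$
*Then $\mathbb P(\mathscr F)\lesssim\tau t\sqrt{\log M}/s^2$.*

*Proof.* If $\tau>R/10$, apply Lemma 2.1 to the points of norm at most $3R$. So assume $\tau\le R/10$.

Let $w_0,u$ be independent Gaussian vectors. For $\xi\in[0,1]$, the vectors
$$w_\xi=\frac{w_0+\xi u}{\sqrt{1+\xi^2}},\qquad u_\xi=\frac{u-\xi w_0}{\sqrt{1+\xi^2}}$$
are independent and Gaussian, and $u=(\xi w_\xi+u_\xi)/\sqrt{1+\xi^2}$. Put $\lambda_z=\langle u,z\rangle$ and
$$Z_u=\{z\in Z:\ \|z\|\le3R,\ R/4\le\lambda_z\le5R\}.$$
Let $I$ be the set of $\xi\in[0,1]$ for which $w_\xi\in\mathscr F$ with witnesses $b,b'\in Z_u$.

Condition on a value $w_\xi\in\mathscr F$ and fix witnesses. Then $|\langle w_\xi,b\rangle|$ and $|\langle w_\xi,b'\rangle|$ are at most $R/10$. With probability at least $1/8$ we have $\|b\|\le\langle u_\xi,b\rangle\le2\|b\|$ and $|\langle u_\xi,b'-b\rangle|\le R/2$. These inequalities imply $b,b'\in Z_u$. Hence
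$$\mathbb E|I|\ge\mathbb P(\mathscr F)/8.$$

Now fix $u$ with $Z_u\neq\emptyset$. The function $H(\xi)=\max_{z\in Z_u}\langle w_0+\xi u,z\rangle$ increases with slope at least $R/4$. Let $\xi\in I$ and $\eta=H(\xi)$, so that $|\eta|\le2\tau$. The numbers
$$\langle w_0,z/\lambda_z\rangle-\eta/\lambda_z,\qquad z\in Z_u,$$
are all at most $-\xi$, and those belonging to $b,b'$ are at least $-\xi-8t/R$. Moreover $\|z/\lambda_z\|\le12$ and $\|b/\lambda_b-b'/\lambda_{b'}\|\ge s/(5R)$.

Thus $w_0$ belongs to a near-tie event $\mathscr G_{u,\eta}$ that depends only on $u$ and $\eta$. By Lemma 2.1 its probability is $\lesssim tR\sqrt{\log M}/s^2$. A change of variables gives
$$|I|\le\frac4R\int_{-2\tau}^{2\tau}\mathbf 1[w_0\in\mathscr G_{u,\eta}]\,d\eta.$$
Taking expectations finishes the proof. □

## 3 Representations of arbitrary finite groups

**Theorem 3.1.** *Let $G$ be any finite group of order $N\geq 2$ acting orthogonally on $\mathscr V$. Let $w$ be Gaussian, $\delta=\mathrm d([x],[y])$, and $\Delta_j=\Phi_{w,j}(x)-\Phi_{w,j}(y)$. Then*
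$$\delta^3\lessapprox\big(\mathbb E\Delta_1^2\big)^{1/2}\sum_{j=1}^N\mathbb E\Delta_j^2 .$$

The proof needs a normalization and three lemmas. Assume $\delta>0$. Let $Z$ be the list of the $2N$ points $U_gx,U_gy$. Sums over $Z$ count multiplicities.

We first choose a scale at which the orbits are not much more clustered than at a somewhat smaller scale. Put
$$\mu(\sigma)=\max_{z\in\{x,y\}}\sum_g e^{-\|z-U_gz\|^2/2\sigma^2}\in[1,N],\qquad\sigma_k=16^{-k}\delta/\sqrt{8L}.$$
If $\mu(\sigma_{k-1})>2\mu(\sigma_k)^2$ for $k=1,\dots,k_0$, then $2N>(2\mu(\sigma_{k_0}))^{2^{k_0}}\ge2^{2^{k_0}}$. So some $k\ge1$ with $2^{k-1}\le\log_2(2N)$ satisfies $\mu(\sigma_{k-1})\le2\mu(\sigma_k)^2$. The theorem is homogeneous, so we rescale to make this $\sigma_k$ equal to $1$. With $\mu=\mu(1)$ we then have
$$\sqrt{8L}\le\delta\lessapprox1,\qquad\mu(16)\le2\mu^2.$$
If $z_0$ is a point of an orbit nearest to $\zeta\in\mathscr V$, then $\|z-z_0\|\le2\|z-\zeta\|$ throughout that orbit. Therefore
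$$\sum_{z\in Z}e^{-\|\zeta-z\|^2/128}\le2\mu(16)\le4\mu^2\qquad(\zeta\in\mathscr V).\tag{2}$$

Put $t=2(\mathbb E\Delta_1^2)^{1/2}$. If $t>1$, the term $j=1$ already proves the theorem, so assume $t\le1$. Chebyshev's inequality gives $\mathbb P(|\Delta_1|\le t)\ge3/4$. A union bound over pairs of orbit points gives $\mathbb P(|\Delta_1|\le t)\le N^2t$. Hence
$$N^{-2}\lesssim t\le1.\tag{3}$$

For a $C^1$ function $\chi$ supported in $[1/2,1]$, define
$$\psi(s)=\int\chi(\theta)e^{i\theta s}d\theta,\qquad\varphi_w(s)=\sum_g\big[\psi(s-\langle w,U_gx\rangle)-\psi(s-\langle w,U_gy\rangle)\big].$$

**Proposition 3.2.** *If $\|\chi\|_\infty+\|\chi'\|_\infty\lesssim1$, then every $a\in Z$ satisfies*
$$\mathbb E|\varphi_w(\langle w,a\rangle)|^2\lessapprox N\mu^2t.$$

To prove this, we pair the two orbits through their maximizers. Let $Q$ consist of the vectors $z-z'$ and, for $z\ne z'$, the components of $z''-z'$ orthogonal to $z-z'$, where $z,z',z''\in Z$. Put $\Lambda=4\sqrt L$. Let $\mathscr E$ be the set of windows $w$ such that:

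- $|\Delta_1|\le t$;
- $|\langle w,\zeta\rangle|\le\Lambda\|\zeta\|$ for every $\zeta\in Q$;
- $\langle w,\cdot\rangle$ has unique maximizers $b\in[x]$ and $b'\in[y]$.

The set $\mathscr E$ is $G$-invariant. Since $|Q|\le2(2N)^3$, it has probability at least $1/2$.

Let $\tilde w$ be an auxiliary Gaussian window conditioned on $\mathscr E$, and write $\tilde{\mathbb E}$ for its expectation. From now on $b,b'$ are the maximizers for $\tilde w$. By invariance, each is uniformly distributed on its orbit.

Fix $a\in Z$. Until the end of the proof of Proposition 3.2, translate all points of $Z$ by $-a$. This preserves the maximizers and (2). Define $u_z(w)=\psi(-\langle w,z\rangle)$, viewed as an element of Gaussian $L^2$. The function to be estimated is
$$N\,\tilde{\mathbb E}[u_b-u_{b'}].\tag{4}$$
Put
$$\Gamma=\max_{z\in Z}\langle\tilde w,z\rangle\ge0,\qquad r=\|b\|,\qquad v=b'-b.$$
Then $\|v\|\ge\delta\ge1$, and both $\langle\tilde w,b\rangle$ and $\langle\tilde w,b'\rangle$ lie in $[\Gamma-t,\Gamma]$. For $r>0$, write $v=\alpha b+v_\perp$ with $v_\perp\perp b$, and set
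$$\omega=\min\{1,\ \|v_\perp\|+\|v\|/r\}.$$
For $r=0$, set $\omega=1$. Finally, let
$$T(z,z')=\int_{1/8}^8e^{-\|\rho z-z'\|^2/128}\,d\rho.$$

The first lemma says that two terms of (4) are correlated only when they lie near a common ray from the origin.

**Lemma 3.3.** *For $z,z'\in Z$ we have $|\langle u_z,u_{z'}\rangle_{L^2}|\lesssim T(z,z')$. If two pairs $(b,b')$ and $(f,f')$ have parameters $\omega,\omega'\le1/2$, then*
$$|\langle u_b-u_{b'},u_f-u_{f'}\rangle_{L^2}|\lesssim\omega\omega'\,T(b,f).$$

*Proof.* Let $b_s=b+sv$ for $0\le s\le1$. Then $|\alpha|\le\omega\le1/2$ and $(1+s\alpha)v=\alpha b_s+v_\perp$. Start from
$$u_b-u_{b'}=\int_0^1\langle w,v\rangle\,\psi'(-\langle w,b_s\rangle)\,ds.$$
Integration by parts in $\theta$ gives
$$u_b-u_{b'}=\int_0^1\!\!\int_{1/2}^1\frac{\alpha(\theta\chi)'+i\theta\chi\,\langle w,v_\perp\rangle}{1+s\alpha}\,e^{-i\theta\langle w,b_s\rangle}\,d\theta\,ds.$$
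The fraction is an affine function $P(w)$ whose constant term and gradient are $O(\omega)$. Let $P_*$ be the corresponding function for $(f,f')$. Differentiating the Gaussian characteristic function gives
$$\big|\mathbb E[P\overline{P_*}e^{-i\langle w,\xi\rangle}]\big|\lesssim\omega\omega'(1+\|\xi\|^2)e^{-\|\xi\|^2/2}\lesssim\omega\omega'e^{-\|\xi\|^2/4}.$$

We use this with $\xi=\theta b_s-\theta'f_{s'}$. This vector is within distance $1$ of $\beta b-\beta'f$, where $\beta=\theta(1+s\alpha)$ and the analogous $\beta'$ lie in $[1/4,3/2]$. With $\rho=\beta/\beta'$ we obtain
$$e^{-\|\xi\|^2/4}\lesssim e^{-\|\beta b-\beta'f\|^2/8}\le e^{-\|\rho b-f\|^2/128}.$$
Changing variables from $\theta$ to $\rho$, with bounded Jacobian, proves the second claim. The first follows in the same way from $\mathbb Ee^{-i\langle w,\theta z-\theta'z'\rangle}=e^{-\|\theta z-\theta'z'\|^2/2}$. □

Next, a ray that passes through a maximizer with positive slope must soon leave the neighborhood of $Z$. Define
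$$K(z)=\sum_{z'\in Z,\ \|z'\|\ge\|z\|}T(z,z').$$

**Lemma 3.4.** *For $\tilde w\in\mathscr E$ and $z\in\{b,b'\}$,*
$$K(z)\lessapprox\mu^2\Big(\frac1{1+\Gamma}+N^{-2}\Big).$$

*Proof.* For $\Gamma\le2$, use (2). Suppose $\Gamma>2$. Then $\langle\tilde w,z\rangle\ge\Gamma-1\ge\Gamma/2$, so $\|z\|\ge\Gamma/(2\Lambda)$.

The pairs $(\rho,z')$ with $\|\rho z-z'\|>5\Lambda$ contribute $O(N^{-2})$ to $K(z)$. Consider any other pair. Since $\|z'\|\ge\|z\|$, we have
$$\rho\ge1-5\Lambda/\|z\|\ge1-10\Lambda^2/\Gamma.$$
The components of $z'-\rho z$ parallel and orthogonal to $z$ are multiples of elements of $Q$, each of norm at most $5\Lambda$. Hence
$$\rho\langle\tilde w,z\rangle\le\langle\tilde w,z'\rangle+10\Lambda^2\le\langle\tilde w,z\rangle+1+10\Lambda^2,$$
which gives $\rho\le1+22\Lambda^2/\Gamma$. So $\rho$ lies in a fixed interval of length $32\Lambda^2/\Gamma$. Apply (2) at $\zeta=\rho z$ and integrate over this interval. □

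**Lemma 3.5.** $\ \tilde{\mathbb E}\big[\omega^2/(1+\Gamma)\big]\lessapprox t.$

*Proof.* Conditioning on $\mathscr E$ increases probabilities by a factor of at most $2$. We have
$$\frac{\omega^2}{1+\Gamma}\lesssim\frac{\|v\|^2}{\max(r,\|v\|)^2}+\mathbf 1\big[\|v\|\le r/100\big]\frac{\min(1,\|v_\perp\|^2)}{1+\Gamma}.\tag{5}$$

For the first term, take powers of two $1\le s\le R$ with $\|v\|\in[s,2s)$ and $\max(r,\|v\|)\in[R,2R)$. Apply Lemma 2.1 to the points of $Z$ of norm at most $4R$. This event has probability $\lesssim tR\sqrt L/s^2$, so it contributes $\lesssim t\sqrt L/R$. There are $1+\log_2R$ choices of $s$, and the sum over $R$ converges. The total is $O(t\sqrt L)$.

The second term of (5) is at most $N^{-2}$ if $\|v_\perp\|<1/N$ or $\Gamma>N^2$. It is always at most $2/(1+|\langle\tilde w,b\rangle|)$. So the event $r>N^3$ contributes at most a constant times
$$\sum_{z\in Z,\ \|z\|>N^3}\mathbb E\frac1{1+|\langle w,z\rangle|}\lesssim\sum_{z\in Z,\ \|z\|>N^3}\frac{\log\|z\|}{\|z\|}\lessapprox N^{-2}.$$
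By (3), these contributions are acceptable.

Divide the remaining range into $O(L^3)$ events of the form
$$r\in[R,2R),\qquad\min(1,\|v_\perp\|)\in[s,2s),\qquad1+\Gamma\in[\tau/2,\tau),\qquad\|v\|\le r/100,$$
where $R,s,\tau$ are powers of two. On each event, the second term of (5) is $O(s^2/\tau)$. By Lemma 2.2, each event has probability $\lesssim\tau t\sqrt L/s^2$. Summation proves the lemma. □

*Proof of Proposition 3.2.* Let $i_0=\lceil\log_2N\rceil$. Partition $\mathscr E$ into the classes
$$\mathscr C_i=\{2^{-i-1}<\omega\le2^{-i}\}\quad(0\le i<i_0),\qquad\mathscr C_{i_0}=\{\omega\le2^{-i_0}\}.$$
For $i\ge1$, expand the squared norm of the part of (4) coming from $\mathscr C_i$, using an independent copy $(f,f')$ of $(b,b')$. By symmetry we may restrict to $\|f\|\ge\|b\|$ at the cost of a factor $2$. Both pairs have parameter at most $2^{-i}$, and $f$ is uniform on its orbit. Lemma 3.3 therefore gives
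$$\big\|N\tilde{\mathbb E}[\mathbf 1_{\mathscr C_i}(u_b-u_{b'})]\big\|_{L^2}^2\lesssim4^{-i}N\,\tilde{\mathbb E}[\mathbf 1_{\mathscr C_i}K(b)].$$
For $i=0$, treat $u_b$ and $u_{b'}$ separately. The first part of Lemma 3.3 gives the same bound with $K(b)+K(b')$ in place of $K(b)$.

There are $O(L)$ classes, and $4^{-i}\le4\omega^2+N^{-2}$ on $\mathscr C_i$. By Cauchy–Schwarz, Lemmas 3.4 and 3.5, and (3), the squared norm of (4) is
$$\lessapprox N\mu^2\Big(\tilde{\mathbb E}\frac{\omega^2}{1+\Gamma}+N^{-2}\Big)\lessapprox N\mu^2t.\qquad\square$$

*Proof of Theorem 3.1.* Fix a smooth $\chi\ge0$ supported in $[1/2,1]$ with integral $1$. The kernel $k(\zeta)=\mathbb E\psi(\langle w,\zeta\rangle)$ satisfies
$$e^{-\|\zeta\|^2/2}\le k(\zeta)\le e^{-\|\zeta\|^2/8}.$$
Write $X_j=\Phi_{w,j}(x)$ and $Y_j=\Phi_{w,j}(y)$. Sorting does not change a sum, so
$$\begin{aligned}\mathbb E\sum_j\big[\varphi_w(X_j)-\varphi_w(Y_j)\big]&=\sum_{g,h}\big[k(U_gx-U_hx)+k(U_gy-U_hy)-2k(U_gx-U_hy)\big]\\&\ge N\mu+N-2N^2e^{-\delta^2/8}\ \ge\ N\mu.\end{aligned}\tag{6}$$

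Put $M(X)=\sup_{|s|\le1}\big(|\varphi_w(X+s)|+|\varphi_w'(X+s)|\big)$. Considering $|X-Y|\le1$ and $|X-Y|>1$ separately, we get
$$|\varphi_w(X)-\varphi_w(Y)|\le|X-Y|\,(M(X)+M(Y)).$$
The one-dimensional Sobolev inequality gives
$$M(X)^2\lesssim\sum_{l=0}^2\int_{-1}^1|\varphi_w^{(l)}(X+s)|^2ds.$$
The function $\varphi_w^{(l)}(\cdot+s)$ is obtained from $\varphi_w$ by replacing $\chi$ with $\chi(\theta)(i\theta)^le^{i\theta s}$. Proposition 3.2 thus gives $\mathbb EM(\langle w,a\rangle)^2\lessapprox N\mu^2t$ for each of the $2N$ points $a\in Z$. Applying Cauchy–Schwarz to (6),
$$N\mu\lessapprox\Big(\sum_j\mathbb E\Delta_j^2\Big)^{1/2}(N^2\mu^2t)^{1/2}.$$
Hence $1\lessapprox t\sum_j\mathbb E\Delta_j^2$. Since $\delta\lessapprox1$, the theorem follows. □

### 3.1 Finitely many windows

Let $J$ be the random rank that equals $1$ with probability $1/2$, and is otherwise drawn uniformly from $[N]$.

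**Theorem 3.6.** *There is an absolute constant $C$ with the following property for every orthogonal action of a group of order $N\ge2$. Let $p\ge CdN^{2/3}L^C$. Choose Gaussian windows $w_1,\dots,w_p$ and copies $j_1,\dots,j_p$ of $J$, all independent, and let $S=\{(j_i,i):i\in[p]\}$. With probability at least $1-e^{-d}$, the bank separates all orbits and*
$$\kappa(\Phi_{\mathbf w,S})\le CN^{1/3}L^C.$$
*For $p=\lceil CdN^{2/3}L^C\rceil$, there is moreover a linear map $\ell$ into $\mathbb R^m$, with $m\lesssim dL$, such that $\kappa(\ell\circ\Phi_{\mathbf w,S})\le3\kappa(\Phi_{\mathbf w,S})$.*

*Proof.* By homogeneity and invariance, it suffices to consider pairs with $\|x-y\|=\mathrm d([x],[y])=1$. We have $\mathbb E\Delta_1^2\le2\mathbb E\Delta_J^2$ and $\sum_j\mathbb E\Delta_j^2\le2N\mathbb E\Delta_J^2$. Theorem 3.1 therefore gives
$$\mathbb E\Delta_J^2\ge\varepsilon^2,\qquad\varepsilon=cN^{-1/3}L^{-C_0},$$
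with $C_0$ absolute. Since $|\Delta_J|\le\max_g|\langle w,U_g(x-y)\rangle|$, we also have $\mathbb P(|\Delta_J|>s)\le2Ne^{-s^2/2}$. So there is $h\lesssim\sqrt L$, independent of the pair, with
$$\int_0^h2s\,\mathbb P(|\Delta_J|>s)\,ds\ge\varepsilon^2/2.\tag{7}$$

Consider the events $\{(w,j):|\Phi_{w,j}(x)-\Phi_{w,j}(y)|>s\}$, indexed by $(x,y,s)\in\mathbb R^{2d+1}$. Membership of a given $(w,j)$ is determined by the signs of the $4N^2$ linear forms
$$\langle w,U_gx-U_{g'}x\rangle,\qquad\langle w,U_gy-U_{g'}y\rangle,\qquad\langle w,U_gx-U_{g'}y\rangle\pm s.$$
So Theorem 1.3 applies with $\log\Pi\lesssim d\log(2pN/d)$. Take $\eta=\varepsilon/(2h)$. For $p$ as stated, the failure probability is at most $e^{-d}/2$. Outside the failure event, (7) gives, simultaneously for all pairs,
$$\varepsilon^2/2\le\frac2p\|\Phi_{\mathbf w,S}(x)-\Phi_{\mathbf w,S}(y)\|^2+\varepsilon^2/4.$$
Thus $\mathrm{Lip}_-\ge\varepsilon\sqrt{p/8}$.

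For fixed $(g_i)\in G^p$, the matrix with rows $U_{g_i}w_i$ is Gaussian. Apply Theorem 1.2 with $s=2\sqrt{pL}$ and take a union bound over the $N^p$ choices. This gives $\mathrm{Lip}_+\lesssim\sqrt{pL}$ with failure probability at most $e^{-d}/2$, and the distortion bound follows.

For the stated value of $p$, the sign pattern bound shows that the bank has at most $e^{O(dL)}$ linear pieces. Differences of its values therefore lie in $e^{O(dL)}$ subspaces of dimension at most $2d$. Let $\ell$ be a Gaussian matrix whose number of rows $m$ is a large multiple of $dL$. By Theorem 1.2, with positive probability its singular values on all these subspaces lie in $[\sqrt m/2,3\sqrt m/2]$. □

## 4 Representations of cyclic shifts

**Theorem 4.1.** *Let $N$ be prime, and let $\mathbb Z_N$ act on $\mathbb R^N$ by cyclic shifts. For every $p$, every $\mathbf w\in(\mathbb R^N)^p$ and every $S\subset[N]\times[p]$,*
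$$\kappa(\Phi_{\mathbf w,S})\ge cN^{1/3}L^{-5/2}.$$

We test the bank on random signals with $q$ frequencies. Theorem 4.1 uses $q=3$, and Section 4.1 uses larger $q$. In this section constants may depend on $q\ge3$. Since $\kappa\ge1$, we may assume that $n=N^{1/q}/10$ is at least $2$.

Call $k\in\mathbb Z_N^q$ *good* if no $m\in\mathbb Z^q$ with $0<\|m\|_\infty\le n$ satisfies $m\cdot k\equiv0\pmod N$. A uniform $k$ fails to be good with probability at most $(2n+1)^q/N<1/10$.

Let $\mathbb T=\mathbb R/\mathbb Z$. For $a\in[0,\infty)^q$, put $f_a(\theta)=\sum_ia_i\cos2\pi\theta_i$ on $\mathbb T^q$. Let $X_j(a,k,\theta)$ be the $j$-th largest of the values
$$f_a(\theta+gk/N),\qquad g\in\mathbb Z_N.\tag{8}$$
We write $\mathbb E_*$ and $\mathbb P_*$ when $k_1$ is fixed arbitrarily, while $k_2,\dots,k_q\in\mathbb Z_N$ and $\theta,\theta'\in\mathbb T^q$ are independent and uniform.

For the next two lemmas fix $a$ with $\max_ia_i=1$, and put $A=\sum_ia_i$. For $|s|<A$ we use the following notation:

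- $F(s)$ is the volume of $\Omega_s=\{f_a>s\}$, and $\rho=-F'$;
- $P(s)$ is the area of $\{f_a=s\}$;
- $F_{k,\theta}(s)$ is the fraction of the values (8) that exceed $s$;
- $u(s)=A-|s|$.

The function $F$ is absolutely continuous and strictly decreasing. We ignore the finitely many critical values of $f_a$. At all other levels,
$$P\gtrsim u^{(q-1)/2},\qquad\rho\gtrsim P/\sqrt u.\tag{9}$$
Indeed, $\Omega_s$ and its complement contain cubes of side $c\sqrt u$, centered at $0$ and at $(\frac12,\dots,\frac12)$. The first estimate thus follows from the isoperimetric inequality on $\mathbb T^q$. The second follows from the coarea formula and the bound $\|\nabla f_a\|^2\le8\pi^2(A-|f_a|)$.

**Lemma 4.2.**
$$\mathbb E_*\big[\mathbf 1_{\rm good}\,(F_{k,\theta}(s)-F(s))^2\big]\lesssim\frac{P(s)}{Nn}+\min\Big\{\frac{P(s)}N,\frac1{N^2}\Big\}.$$

*Proof.* Let $\gamma_m$ be the Fourier coefficients of $\mathbf 1_{\Omega_s}$. By Parseval's identity, the mean of $(F_{k,\theta}-F)^2$ over $\theta$ is the sum of $|\gamma_m|^2$ over the nonzero $m$ with $m\cdot k\equiv0$.

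Translating $\Omega_s$ by $h$ in the $i$-th direction produces a symmetric difference of volume at most $P(s)|h|$. Hence $\sum_m4\sin^2(\pi m_ih)|\gamma_m|^2\le P(s)|h|$. Averaging over $h\in[0,1/H]$ and summing over $i$ gives
$$\sum_{\|m\|_\infty\ge H}|\gamma_m|^2\lesssim P(s)/H\qquad(H\ge1).\tag{10}$$

We may assume $k_1\ne0$, since otherwise $k$ is never good. Then each $m\notin N\mathbb Z^q$ satisfies $m\cdot k\equiv0$ with probability at most $1/N$. For good $k$, only $\|m\|_\infty>n$ can occur. By (10), these frequencies contribute $O(P(s)/(Nn))$.

The nonzero frequencies in $N\mathbb Z^q$ contribute $O(P(s)/N)$, again by (10). Their contribution is also the variance of the average of $\mathbf 1_{\Omega_s}$ over the grid $\theta+N^{-1}\mathbb Z^q$. Every coordinate circle meets $\Omega_s$ in an arc. Replacing integrals by grid averages one coordinate at a time shows that this average is within $q/N$ of $F(s)$. So the contribution is also $O(N^{-2})$. □

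**Lemma 4.3.** *Let $D_j=X_j(a,k,\theta)-X_j(a,k,\theta')$.*

1. *If $q=3$, then $\mathbb E_*[\mathbf 1_{\rm good}D_j^2]\lesssim L^3N^{-4/3}$ for every $j\in[N]$.*
2. *For every $q\ge3$, $\ \mathbb E_*\big[\mathbf 1_{\rm good}\frac1N\sum_jD_j^2\big]\lesssim N^{-1-1/q}$.*

*Proof.* (1) Define $s_j$ by $F(s_j)=(j-\frac12)/N$. Let $\eta\ge N^{-2/3}$. To bound the probability that $X_j>s_j+\eta$, we may assume $s_j+\eta<A$. Put $B(s)=F(s_j)-F(s)$.

For every $s\in[s_j+\eta/2,s_j+\eta]$, the event $X_j>s_j+\eta$ implies $F_{k,\theta}(s)-F(s)\ge B(s)$. By Lemma 4.2,
$$\mathbb P_*(\text{good},\ X_j>s_j+\eta)\lesssim\frac{N^{-4/3}P(s)+N^{-2}}{B(s)^2}.\tag{11}$$

For $q=3$, (9) gives $\rho\gtrsim\sqrt P\gtrsim\sqrt u$. Thus $B(s_j+\eta/2)\gtrsim\eta^{3/2}\ge1/N$. Since $B\le1$, the integral of $B'/B$ over $[s_j+\eta/2,s_j+\eta]$ is $O(L)$. Some regular value $s$ in this interval therefore satisfies $\rho(s)\lesssim LB(s)/\eta$, and so $P(s)\lesssim L^2B(s)^2/\eta^2$. At this $s$, the right side of (11) is
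$$\lesssim L^2N^{-4/3}\eta^{-2}+N^{-2}\eta^{-3}\lesssim L^2N^{-4/3}\eta^{-2}.$$
The event $X_j<s_j-\eta$ is treated in the same way. Integrating against $2\eta\,d\eta$ up to $\eta=6$ gives
$$\mathbb E_*[\mathbf 1_{\rm good}(X_j-s_j)^2]\lesssim L^3N^{-4/3}.$$
As $s_j$ does not depend on $\theta$, the claim follows.

(2) The quantity $\frac1N\sum_jD_j^2$ is the squared $W_2$ distance between the empirical measures of (8) for $\theta$ and for $\theta'$. Compare both with the law of $f_a$, whose density is $\rho$. By (9), $P/\rho\lesssim1$. So Theorem 1.4 and Lemma 4.2 bound the expectation by a constant times
$$\int_{-A}^A\Big(\frac1{Nn}+\min\Big\{\frac1N,\frac1{N^2P}\Big\}\Big)ds\lesssim N^{-1-1/q}\int_{-A}^A\big(1+P^{-1/q}\big)ds.$$
The last integral is bounded, because $P^{-1/q}\lesssim u^{-(q-1)/2q}$. □

We now pass to an arbitrary window. Its Fourier amplitudes may depend on the frequencies in any way, and we remove this dependence by randomizing the amplitudes of the signals. Choose $k\in\mathbb Z_N^q$, $r\in[1,2]^q$ and $\theta,\theta'\in\mathbb T^q$ independently and uniformly. Define
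$$x(l)=N^{-1/2}\sum_{i=1}^qr_i\cos2\pi(k_il/N+\theta_i),\qquad l\in\mathbb Z_N,$$
and define $y$ in the same way with $\theta'$ in place of $\theta$.

**Lemma 4.4.** *Fix any $w\in\mathbb R^N$, and let $\Delta_j=\Phi_{w,j}(x)-\Phi_{w,j}(y)$.*

1. *If $q=3$, then $\mathbb E[\mathbf 1_{\rm good}\Delta_j^2]\lesssim L^5N^{-4/3}\,\|w\|^2/N$ for every $j$.*
2. *For every $q\ge3$, $\ \mathbb E\big[\mathbf 1_{\rm good}\frac1N\sum_j\Delta_j^2\big]\lesssim L^{q-1}N^{-1-1/q}\,\|w\|^2/N$.*

*Proof.* Let $\hat w$ be the unitary discrete Fourier transform of $w$. The coorbit of $x$ consists of the values (8) with $a_i=r_i|\hat w(k_i)|$, after a shift of $\theta$ that depends only on $w$ and $k$. The same holds for $y$. The shifted phases are still independent and uniform, given $k$ and $r$.

By symmetry, at the cost of a factor $q$, restrict to the event that $\alpha=|\hat w(k_1)|$ is the largest of the numbers $|\hat w(k_i)|$. Condition on $k_1$ and $r_1$. We may assume $\alpha>0$. Replace $a_i$ by $0$ whenever $|\hat w(k_i)|<\alpha/N$. This changes every sorted entry by $O(\alpha/N)$, which is negligible in both estimates.

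Given $k$, the modified amplitudes $a_2,\dots,a_q$ are independent. The law of each is dominated by the measure
$$\mathfrak m=\delta_0+2\cdot\mathbf 1_{[\alpha/N,\,2\alpha]}(s)\,\frac{ds}s,$$
where $\delta_0$ is the unit mass at $0$. This measure has total mass $1+2L$ and does not depend on $k_2,\dots,k_q$.

Replace the laws by $\mathfrak m$, drop the restriction on $k_2,\dots,k_q$, and exchange the order of integration. For each fixed $a$ we have $\max_ia_i\le2\alpha$, so Lemma 4.3 applies after scaling. We obtain its bounds multiplied by $O(L^{q-1}\alpha^2)$. Finally, the mean of $\alpha^2$ over $k_1$ is $\|w\|^2/N$. □

*Proof of Theorem 4.1.* For good $k$, the $2q$ frequencies $\pm k_i$ are distinct. Orthogonality then gives
$$\mathrm d([x],[y])\gtrsim\min_g\operatorname{dist}_{\mathbb T^q}(\theta-\theta',gk/N).$$
The $N$ cubes of side $N^{-1/q}/5$ centered at the points $gk/N$ have total volume at most $5^{-q}$. So with probability at least $1/2$, $k$ is good and $\mathrm d([x],[y])\gtrsim N^{-1/q}$. Hence, for every bank,
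$$\mathrm{Lip}_-^2\,N^{-2/q}\lesssim\mathbb E\big[\mathbf 1_{\rm good}\|\Phi_{\mathbf w,S}(x)-\Phi_{\mathbf w,S}(y)\|^2\big].\tag{12}$$
Take $q=3$. By Lemma 4.4(1) and inequality (1), the right side is
$$\lesssim L^5N^{-4/3}\cdot\frac1N\sum_{(j,i)\in S}\|w_i\|^2\le L^5N^{-4/3}\,\mathrm{Lip}_+^2.$$
Therefore $\kappa^2\gtrsim N^{2/3}L^{-5}$. □

There is a prime between $N/2$ and $N$, so Theorems 3.6 and 4.1 determine the exponent.

**Corollary 4.5.** *For $N\ge2$, with the supremum taken over all finite-dimensional orthogonal actions of groups of order at most $N$,*
$$cN^{1/3}L^{-5/2}\ \le\ \sup_{G,\mathscr V}\ \inf_{p,\mathbf w,S}\ \kappa(\Phi_{\mathbf w,S})\ \le\ CN^{1/3}L^C.$$

### 4.1 Max filters and full coorbits

**Proposition 4.6.**

1. *For the rotation group of order $N$ in the plane, every max filter bank, that is, every bank with $S=\{1\}\times[p]$, has distortion at least $cN$.*
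2. *Let $\eta>0$. For cyclic shifts of prime order $N$, every bank with $S=[N]\times[p]$ has distortion at least $c_\eta N^{1/2-\eta}$.*

*Proof.* (1) This is elementary; the analogous statement for dihedral groups is in [15]. Take unit vectors $x,y$ at angle $\pi/N$, so that $\mathrm d([x],[y])\ge2/N$. Both $\Phi_{w,1}(x)$ and $\Phi_{w,1}(y)$ lie in $[\|w\|\cos(\pi/N),\|w\|]$. Inequality (1) now gives $\|\Phi_{\mathbf w,S}(x)-\Phi_{\mathbf w,S}(y)\|\lesssim N^{-2}\mathrm{Lip}_+$.

(2) Combining (12), Lemma 4.4(2) and inequality (1) gives $\kappa^2\gtrsim N^{1-1/q}L^{-(q-1)}$. Choose $q\ge3$ with $q>1/\eta$. □

**Remark 4.7.** The lower bounds of this section apply to $\Phi_{\mathbf w,S}$ and to any reweighting of its coordinates. They do not apply to $\ell\circ\Phi_{\mathbf w,S}$ for a general linear map $\ell$, which can reduce distortion [10], or to other Euclidean embeddings. Corollary 4.5 is a worst-case statement, and particular groups admit much better banks. We have not optimized the power of $L$ or the number of windows in Theorem 3.6.
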